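# THE VALUE OF A NAME: HOW SAMPLE FLOORS GROW WHEN NO TRANSCRIPT EXISTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision with infinite traceability budget can still be reproduced on a finite sample. We determine how fast the shortest sample transcript grows, and how much a larger vocabulary slows that growth. For $n$ independent records in a $d$-dimensional cube and a fixed spanning vocabulary, the order is $n^{2/(d+1)}$ under information loss and $n^{2/(d+2)}$ under a curved or unnamed boundary. For the best vocabulary of $M$ directions, we find the order for every curved semialgebraic decision, uniformly in $M$ and including logarithms. When $d\ge3$, it is $(n^2/V(M))^{1/(d+2)}$ until $M$ reaches the transcript length. Exactly three laws occur: $V(M)=M^2\log M$ for developable boundaries, $\log^3M$ for saddles, and $\log M$ when two principal curvatures share a sign. With unrestricted planes in three dimensions, a ball needs order $(n^2/\log n)^{1/5}$ cuts, a saddle $(n^2/\log^3n)^{1/5}$, and a cylinder $(n^2/\log n)^{1/7}$. Choosing the vocabulary after seeing the sample gains at most a constant factor.

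## 1 INTRODUCTION

A transcript expresses a binary decision as a Boolean function of thresholds along named directions. *Vocabulary-Relative Traceability* (Anonymous, 2027) calls the least number of thresholds the traceability budget $K$. It identifies three causes of $K=\infty$: information loss (B1), a curved boundary (B2), and a flat boundary with an unnamed normal (B3). Its audits bracket a different quantity, the least number $m_n$ of named cuts that reproduce $n$ records. Its Proposition 6 connects the two by $m_n\le K$.

That inequality says nothing when an obstruction is present. The sample floor is then finite although no population transcript exists. We ask how the floor grows, and what an additional name is worth when no finite list of directions can be enough.

The answer divides B2 into three classes. More directions help polynomially on a cylinder or cone. They help only logarithmically on a sphere. On a saddle they help by two further logarithmic factors. The growth rates also identify the obstruction from labeled records, whereas the controlled study of Anonymous (2027) takes it as an input.

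The closest work is by Har-Peled & Jones (2020). They show that separating *all* pairs among $n$ uniform points takes $n^{2/(d+1)}$ hyperplanes, up to logarithms. We borrow their two basic moves: cut by a grid and repair its collisions, and bound from below through boxes containing close pairs. Our B1 rate is a simple variant of their result. For convex decisions, Har-Peled et al. (2021) study separation by convex fences and obtain order $n^{1/3}$ for a disk. For a ball, the hull of the positive records has order $n^{(d-1)/(d+1)}$ facets (Raynaud, 1970). In three dimensions, both the hull and the grid give $O(n^{1/2})$ for a ball. The true exponent is $2/5$.

Other work computes optimal cuts for a given sample (Kratsch et al., 2021; Kozma & Tan, 2026), bounds network width under a separation assumption (Rajput et al., 2021; Dirksen et al., 2023), or separates Gaussian class centers (Papageorgiou et al., 2026). We know of no earlier determination of the floor for a curved decision in dimension at least three, or of its dependence on vocabulary size.

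## 2 A SAMPLE FLOOR HAS TWO PARAMETERS

Fix $d\ge2$ and $\Omega=(0,1)^d$. The representation $F$ takes values in $\Omega$, with a density bounded above and below by positive constants. The decision $R$ is binary, and the records are independent copies of $(F,R)$.

A *cut* is the indicator of a half-space $\{\langle w,x\rangle\ge t\}$. It is named by a vocabulary $\mathcal W$ if $w\in\mathcal W$. A *cell* of an arrangement of cuts is a maximal set on which all of them are constant. The arrangement *separates* the sample if no cell contains both labels.

**Definition 1 (Sample floors).** Let $m_n(\mathcal W)$ be the least number of cuts named by $\mathcal W$ that separate the first $n$ records. For $M\le\infty$, put
$$m_n^{[M]}=\min_{|\mathcal W|\le M}m_n(\mathcal W).$$

The minimizing vocabulary may depend on the sample. The value $m_n^{[\infty]}$ is also the least first-layer width of an interpolating threshold network whose later layers are unrestricted.

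B1 means that $R$ is not almost surely a function of $F$. Otherwise $R=\mathbf 1_D(F)$, and we assume that $D$ is definable in an o-minimal expansion of the real field. This includes all semialgebraic sets and allows corners, cusps and unbounded curvature. After a null modification, $D$ is the interior of its closure, and its essential boundary is $E=\Omega\cap\partial D$.

**Definition 2 (Curvature type).** Consider the nonzero principal curvatures at points where $E$ is a $C^2$ hypersurface. The type of $D$ is the first of the following that applies.

- *Dome:* at some point, two of them have the same sign.
- *Saddle:* at some point, there are two of them.
- *Developable:* at some point, there is one.
- *Flat:* there are none anywhere.

The first three types make up B2. For a random quantity $X$, we write $X\asymp a$ when
$$\mathbb EX\le Ca\qquad\text{and}\qquad\Pr(X\le ca)\le2e^{-ca}$$
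for all large $n$. Constants may depend on $d$, the law of $(F,R)$ and any fixed vocabulary. They never depend on $n$ or $M$.

## 3 A FIXED VOCABULARY SEES THREE GROWTH RATES

**Theorem 3 (Fixed-vocabulary rates).** *Let $\mathcal W$ be finite and span $\mathbb R^d$.*

1. *If $K<\infty$, then $m_n(\mathcal W)\le K$ almost surely.*
2. *If $R$ factors through $F$ and $K=\infty$, then $m_n(\mathcal W)\asymp n^{2/(d+2)}$.*
3. *Under B1, $m_n(\mathcal W)\asymp n^{2/(d+1)}$.*

Part 1 is Proposition 6 of Anonymous (2027). The other parts are proved in Appendix C.9. B2 and B3 have the same rate here. They differ in how the floor responds to new directions.

## 4 CURVATURE SETS THE VALUE OF ADDITIONAL NAMES

Let $G(M)$ equal $M$, $\log M$ or $1$ for developable, saddle or dome type, respectively. Let $L(M)=\log M$ if $d\ge3$, and $L(M)=1$ if $d=2$. Define
$$V(M)=G(M)^2L(M),$$
and let $\kappa_n$ solve $\kappa_n^{d+2}V(\kappa_n)=n^2$.

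**Theorem 4 (Value of $M$ names).** *Suppose $D$ is not flat. There is a constant $M_0$ such that, uniformly for $M_0\le M\le\infty$,*
$$m_n^{[M]}\asymp\max\left\{\left(\frac{n^2}{V(M)}\right)^{1/(d+2)},\ \kappa_n\right\}.$$
*The upper bound is attained by a deterministic vocabulary, depending on $D$, $n$ and $M$, with at most $\min\{M,\kappa_n\}$ directions.*

The proof is in Appendices B and C. Table 1 lists the cases.

**Table 1:** The value of a vocabulary and the floor with unrestricted directions.

| Type | Example | $V(M)$ | Order of $m_n^{[\infty]}$ |
|---|---|---|---|
| Curved, $d=2$ | Disk | $M^2$ | $n^{1/3}$ |
| Developable, $d\ge3$ | Disk times a cube | $M^2\log M$ | $(n^2/\log n)^{1/(d+4)}$ |
| Saddle | $x_3>x_1x_2$ | $\log^3M$ | $(n^2/\log^3n)^{1/(d+2)}$ |
| Dome | Ball | $\log M$ | $(n^2/\log n)^{1/(d+2)}$ |

Two mechanisms explain the formula. The following description is a guide to the proof.

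**Following the boundary.** With $k$ cuts in $M$ directions, cells along $E$ can have tangential size $1/k$ and normal size $h=1/(kG(M))$. About $n^2h^2k^{1-d}$ oppositely labeled pairs then share a cell.

On a sphere, a slab captures area at most proportional to its width, so tangency gains nothing. This is Archimedes' observation behind Tarski's plank argument (see Verreault, 2022). A slab tangent to a saddle captures a hyperbolic cross, whose area is larger by a logarithm. The same overlapping flat rectangles occur in Fourier decoupling (Guth et al., 2024). A developable boundary has only a one-parameter family of tangent hyperplanes, so $M$ directions approximate all its normals within $O(1/M)$.

**Using coincidences.** When $d\ge3$, a choice among $M$ directions lets one cut repair about $\log M$ accidentally aligned pairs. Balancing $n^2h^2k^{1-d}$ against $kL(M)$ gives the theorem. The lower bound shows that no other use of the cuts does better.

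## 5 WHAT THE RATES ESTABLISH

**Corollary 5 (Diagnosis from growth).** *Let $\mathcal W$ be finite and spanning. Almost surely,*
$$\frac{\log(1+m_n(\mathcal W))}{\log n}$$
*tends to $0$ if $K<\infty$, to $2/(d+1)$ under B1, and to $2/(d+2)$ otherwise. In the last case, the corresponding limit for $m_n^{[\infty]}$ is $0$ if only B3 occurs, $2/(d+4)$ for developable type, and $2/(d+2)$ for saddle or dome type.*

The proof is in Appendix C.10. Greedy set cover approximates each floor within $O(\log n)$, so it has the same exponents. It runs in polynomial time for fixed $d$.

The controlled B2 world of Anonymous (2027) is developable with $d=4$. Its floor has order $n^{1/3}$ in the coordinate vocabulary and $(n^2/\log n)^{1/8}$ with every direction available. Their single product scalar reduces it to at most five.

A smaller floor after augmentation need not indicate a relevant new measurement. Adding and naming an independent uniform coordinate changes the B2 or B3 exponent from $2/(d+2)$ to $2/(d+3)$, while $K$ stays infinite.

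These statements concern fixed dimension and densities bounded on both sides. They give no leading constants and no sample size at which a diagnosis becomes reliable. Atomic laws, including the tied ECG fibers of the source paper, are not covered.

## 6 CONCLUSION

An infinite budget leaves a measurable rate in the sample floor. With a fixed vocabulary, that rate distinguishes information loss from boundary mismatch. With a growing vocabulary, it depends only on the dimension and on which of three curvature types occurs. Once two principal curvatures are nonzero at some point, no supply of linear names improves the exponent.

## A MAIN-TO-APPENDIX MAP AND IMPORTED RESULTS

Theorem 4 follows from Propositions 9 and 13. Appendix B states them with their lemmas, and Appendix C gives the proofs. We write $|S|$ for Lebesgue measure or, for finite sets, cardinality. Expected counts of tuples in a Poisson process are computed by the Mecke formula (Last & Penrose, 2017, Ch. 4). Three further facts are imported.

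**Cell decomposition** (van den Dries, 1998, Chs. 3, 4 and 7). The members of a definable family have uniformly boundedly many connected components. Definable sets decompose into finitely many $C^3$ cells, compatibly with any finite list of definable conditions.

Hence $E$ is the union of a set of dimension at most $d-2$ and finitely many *patches*. After permuting coordinates, a patch is the graph of a definable $C^3$ function $f$ over a connected open subset of $(0,1)^{d-1}$, with $|\partial_if|\le1$ and Hessian of constant signature. Locally it coincides with $E$ and has $D$ on exactly one side. The patches are dense in $E$, since a definable set of dimension $d-2$ cannot disconnect a ball.

**Parametrization** (Pila & Wilkie, 2006, Theorem 2.3, extending Yomdin and Gromov). A bounded definable set of dimension $r$ is the union of the images of finitely many $C^3$ maps on $(0,1)^r$ whose derivatives through order three are bounded.

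**Extension** (Stein, 1970, Ch. VI). Each such map extends to a map on $\mathbb R^r$ with bounded $C^{2,1}$ norm.

## B THE FORMAL DEVELOPMENT IN FULL

### B.1 Boxes that no short transcript reaches

**Lemma 6 (Unmet boxes).** *Take disjoint connected sets, called boxes. Suppose that, for each box and label, a record has that label and lies in that box with probability at least $p$. Let $\mathcal F$ be a collection of families of at least $Q$ boxes. Suppose the hyperplanes of each arrangement in some class miss every box of some family in $\mathcal F$. Then the probability that an arrangement in the class separates $n$ records is at most*
$$2|\mathcal F|\exp\bigl(-Q\min\{np,n^2p^2\}/16\bigr).$$

The next lemma is a form of the counting principle of Davenport (1951).

**Lemma 7 (Grid count).** *Divide a closed cube $U\subset\mathbb R^q$ into $k^q$ congruent closed cubes. Uniformly over a definable family of sets $S\subseteq U$, the fraction of cubes meeting $S$ is at most $|S|/|U|+C/k$.*

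Suppose $D$ is not flat, and choose a patch point witnessing its type. Use orthonormal coordinates $(u,x_d)$ centered there, with the $u$-axes principal and the witnessing curvatures first. Locally $E$ is the graph of a function $f$ with $f(0)=0$ and $\nabla f(0)=0$. For a unit vector $w$, put
$$g_w(u)=\langle w,(u,f(u))\rangle,\qquad u\in U=[-r_0,r_0]^{d-1}.$$

**Lemma 8 (Slab estimate).** *For small $r_0$, there is a definable family of sets $Z_{w,\theta}\subseteq U$, $0<\theta\le1/3$, with $|Z_{w,\theta}|\le C\theta$ and*
$$\bigl|\{u\in U\setminus Z_{w,\theta}:|g_w(u)-t|\le\eta\}\bigr|\le C\eta\,G(1/\theta)$$
*for all $t\in\mathbb R$ and $\eta>0$.*

**Proposition 9 (Lower bound).** *There are $A\ge1$ and $0<c<1$ such that, for integers $3\le M\le k$,*
$$n^2\ge Ak^{d+2}V(M)\quad\Longrightarrow\quad\Pr\bigl(m_n^{[M]}\le ck\bigr)\le2e^{-k}.$$

### B.2 Tangent cuts and shared repairs

On a patch, let $N(z)$ be a continuous unit normal. Let $\tau(z)$ be the affine function $x\mapsto\langle N(z),x-z\rangle$. We parametrize these functions instead of the patch itself, which removes any need for curvature bounds.

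**Lemma 10 (Tangent families).** *Let a patch have $r\in\{1,2\}$ nonzero principal curvatures. There are finitely many maps $\gamma$ from $(0,1)^r$ to affine functions, with bounded $C^3$ norms, with the following property. For almost every $z$ in the patch, some $\gamma$ and $s$ satisfy*
$$\gamma(s)=\tau(z),\qquad\gamma(s+\xi)(z)=Q_z(\xi)+O(|\xi|^3).$$
*Here $Q_z$ is a linear pullback of the second fundamental form at $z$. Its coefficients and the error constant are uniformly bounded.*

In the rest of this section, $M\le k$ are integers and $M$ exceeds a sufficiently large constant. Write $L=L(M)$ and $h=1/(kG(M))$.

**Lemma 11 (Thin cells).** *There are a deterministic vocabulary of $O(M)$ directions, including the coordinate directions, and a random arrangement of $O(k)$ cuts named by it, such that for almost every $z$ in each patch:*

1. *if $z+v\in\Omega$ lies in the cell of $z$, then $|v|_\infty\le1/k$ and $|\langle N(z),v\rangle|\le ChL$;*
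2. *a given segment in $\Omega$ through $z$, with displacement $v$, lies in one cell with probability at most $C\exp(-c|\langle N(z),v\rangle|/h)$.*

**Lemma 12 (Strip cover).** *Let $J\ge M$ be an integer and take $L=\log M$. There is a set of at most $M^{1/3}$ slopes in $[0,M^{1/3}/J]$ with the following property. Any Poisson process on $[0,1)^2$ with intensity at most $JL^4$ and total mass $\Lambda$ can be covered by strips $\{|y-\sigma x-t|<2/J\}$ with these slopes, whose expected number is at most*
$$CJ\left[\left(\frac{\Lambda}{JL}\right)^{3/4}+\frac1L\right].$$

The proof covers a constant fraction of the points in each round, in the spirit of the nibble of Rödl (1985). Each round uses previously unread digits of the $x$-coordinates.

**Proposition 13 (Upper bound).** *If $n^2\le k^{d+2}V(M)$, some deterministic vocabulary $\mathcal W$ satisfies $|\mathcal W|\le CM$ and $\mathbb E\,m_n(\mathcal W)\le Ck$.*

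## C PROOFS

### C.1 Proof of Lemma 6 (Unmet boxes)

Take a Poisson number of records with mean $n/2$. This number is at most $n$ with probability at least $1/2$, so the replacement costs a factor of two. The boxes are now independent. With $a=np/2$, a box lacks one of the labels with probability at most
$$1-(1-e^{-a})^2\le(1+a)e^{-a}\le e^{-\min\{a,a^2\}/4}.$$
A connected box missed by all hyperplanes lies in one cell. Separation therefore forces every box of some family to lack a label. Take a union bound over $\mathcal F$. □

### C.2 Proof of Lemma 7 (Grid count)

Cubes contained in $S$ account for the first term. In any other cube meeting $S$, choose a face of least dimension $j\ge1$ on which $\mathbf 1_S$ is not constant. Let $H$ be its affine hull.

If $j=1$, the face contains an endpoint of a component of $S\cap H$. If $j\ge2$, the indicator is constant on the relative boundary of the face. Its relative interior then contains a whole component of $S\cap H$ or of $H\setminus S$.

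Each grid flat thus contains $O(1)$ chosen faces. There are $O(k^{q-1})$ grid flats of positive dimension, and each face belongs to at most $2^q$ cubes. □

### C.3 Proof of Lemma 8 (Slab estimate)

Write $g=g_w$. If $|w_d|\le1/2$ and $r_0$ is small, some partial derivative of $g$ is uniformly bounded away from zero on $U$. The measure is then $O(\eta)$, and we take $Z_{w,\theta}=\varnothing$.

Otherwise $|\partial_{11}g|\ge c$. Put $Z_{w,\theta}=\{|\partial_1g|\le\theta\}$, which has measure $O(\theta)$. Whenever $\partial_{ii}g$ has constant sign, each line parallel to the $i$th axis satisfies
$$\operatorname{length}\{|g-t|\le\eta,\ |\partial_ig|>\rho\}\le4\eta/\rho.\tag{1}$$
Indeed, the derivative condition defines at most two intervals, and $g$ is monotone on each.

*Developable type.* Apply (1) with $i=1$ and $\rho=\theta$.

*Saddle type.* Fix all coordinates except $u_1,u_2$. The Hessian on this square is close to an invertible diagonal matrix, so $(\partial_1g,\partial_2g)$ is uniformly bi-Lipschitz. Hence the set
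$$\{\rho<\max(|\partial_1g|,|\partial_2g|)\le2\rho\}$$
has diameter $O(\rho)$. By (1) for $i=1,2$, its intersection with $\{|g-t|\le\eta\}$ has area $O(\eta)$. Outside $Z_{w,\theta}$, only $O(\log(1/\theta))$ dyadic values of $\rho$ occur. Sum over them and integrate the other coordinates.

*Dome type.* On the same square, $g$ has Hessian at least $cI$, after a possible sign change. Use polar coordinates about its minimizer on the square. Along every ray in the square, $\partial_\rho g\ge c\rho$. Therefore $\int\mathbf 1\{|g-t|\le\eta\}\rho\,d\rho\le2\eta/c$. Integrate over the angle and the other coordinates. □

### C.4 Proof of Proposition 9 (Lower bound)

Put $h=1/(kG(M))$ and $L=L(M)$. Divide $U$ into $k^{d-1}$ cubes. Over the interior of each, take the box $|x_d-f(u)|<r_0h$. For small $r_0$, its two halves lie in $\Omega$ and carry opposite labels. Thus we may take $p=c_1hk^{1-d}$ in Lemma 6.

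Consider at most $ck$ hyperplanes meeting $\Omega$, with at most $M$ directions. Round their unit normals to a fixed $h$-net of the sphere, and their thresholds to $h\mathbb Z$. If a hyperplane meets a box, its rounded parameters satisfy $|g_w-t|\le Ch$ somewhere on the underlying cube. Call a cube *exposed* if this holds for one of the rounded hyperplanes.

Apply Lemma 8 with $\theta=\varepsilon/M$. Then apply Lemma 7 to the exceptional set of each direction, and to the remaining part of each slab. Since $G(M/\varepsilon)\le G(M)/\varepsilon$, the exposed fraction is at most
$$C\min\{M,ck\}\left(\frac{\varepsilon}{M}+\frac1k\right)+Cck\left(\frac{hG(M)}{\varepsilon}+\frac1k\right)\le C'\left(\varepsilon+\frac c\varepsilon\right).$$
Choose $\varepsilon$, and then $c$, to make this at most $1/2$.

Let $\mathcal F$ consist of the families of unexposed boxes obtained in this way. There are at most $(C/h)^{dM}$ lists of rounded directions. Each list offers at most $CM/h\le CkM^2$ rounded hyperplanes, of which at most $k$ are chosen. Hence
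$$\log|\mathcal F|\le C(M\log k+k\log M)\le C'k\log M,$$
because $x/\log x$ increases for $x\ge3$. If $d=2$, there are only $k$ boxes, so $|\mathcal F|\le2^k$. In every dimension, $\log|\mathcal F|\le CkL$.

The hypothesis says $n^2h^2\ge Ak^dL$. Since $k^{d-2}\ge L$,
$$k^{d-1}np\ge c_1\sqrt A\,kL,\qquad k^{d-1}n^2p^2\ge c_1^2AkL.$$
Lemma 6 with $Q=k^{d-1}/2$ finishes the proof once $A$ is large. □

### C.5 Proof of Lemma 10 (Tangent families)

The map $\tau$ is $C^2$, and $d\tau_y(\xi)(x)=\langle dN_y\xi,x-y\rangle$. It therefore has constant rank $r$. Its image $\Gamma$ is bounded, definable and $r$-dimensional. Take the maps $\gamma$ from the parametrization theorem for $\Gamma$.

The points where $\Gamma$ is not locally an $r$-dimensional $C^1$ submanifold form a definable set of smaller dimension. Since $\tau$ has rank $r$, the preimage of this set has empty interior in the patch. Being definable, it is null.

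For any other $z$, the map $\tau$ is a submersion onto $\Gamma$ near $z$, and has a local $C^1$ section through $z$. Choose $\gamma,s$ with $\gamma(s)=\tau(z)$. Composing with the section gives a $C^1$ map $y$ with $y(0)=z$ and $\gamma(s+\xi)=\tau(y(\xi))$. With the appropriate sign convention for the second fundamental form,
$$\gamma(s+\xi)(z)=\langle N(y(\xi)),z-y(\xi)\rangle=\tfrac12\mathrm{II}_z(dy_0\xi)+o(|\xi|^2).$$
This identifies the second-order Taylor polynomial of $\gamma(\cdot)(z)$ at $s$. Its coefficients and remainder are controlled by the $C^3$ norm of $\gamma$, since $z$ is bounded. □

### C.6 Proof of Lemma 11 (Thin cells)

Start with the coordinate grid of mesh $1/k$. For dome type, $h=1/k$ and the grid suffices. Otherwise each patch has at most one nonzero curvature, or exactly two of opposite signs. We add cuts for each patch and each map $\gamma$.

*At most one curvature.* For a flat patch, take $\gamma$ constant. At $s_j=j/(M+1)$, $1\le j\le M$, add the hyperplanes
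$$\gamma(s_j)(x)=\frac{i}{kM},\qquad i\in\mathbb Z,\quad|i|\le C_1k/M.$$
These are $O(k)$ cuts in at most $M$ directions.

If $\tau(z)=\gamma(s)$ as in Lemma 10, choose $j$ with $|s-s_j|\le1/M$. Then $|\gamma(s_j)(z)|\le C/M^2$. For large $C_1$, the point $z$ lies between two consecutive added hyperplanes. Their normal is within $C/M$ of $N(z)$. Throughout the cell of $z$,
$$|\langle N(z),v\rangle|\le\frac1{kM}+\frac{C|v|}M\le C'h.$$
Both claims follow.

*Two opposite curvatures.* The type is saddle, so $hL=1/k$ and the grid gives claim 1. Extend $\gamma$ to $\mathbb R^2$. Put $\delta=M^{-1/2}$ and $S=\delta\mathbb Z^2\cap[-1,2]^2$, so that $|S|=O(M)$.

Draw $k$ independent pairs $(s',t)$ uniformly from $S\times[-C_1\delta,C_1\delta]$. Add the hyperplanes $\gamma(s')(x)=t$, omitting those for which $\gamma(s')$ is constant.

Fix $z$ and $s$ as in Lemma 10. The form $Q_z$ is a product of two real linear forms, so it vanishes on a line. In orthonormal coordinates with that line as first axis, $|Q_z(\xi)|\le C|\xi||\xi_2|$. Thus $|\gamma(s+\xi)(z)|\le C\delta$ on the region
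$$\delta^{1/2}\le\xi_1\le\delta^{1/3},\qquad|\xi_2|\le\delta/\xi_1,$$
whose area is $\frac13\delta\log(1/\delta)$. Round the points $s+\xi$ to $S$. Each grid point receives area at most $\delta^2$, and $\gamma$ is Lipschitz. Hence a fraction at least $c\delta\log M$ of the points $s'\in S$ satisfy
$$|\gamma(s')(z)|\le C\delta,\qquad|s'-s|\le C\delta^{1/3}.$$

We may assume $|v|_\infty\le1/k\le\delta$, since otherwise the grid cuts the segment. For such an $s'$ and large $C_1$, the values of $\gamma(s')$ on the segment fill a subinterval of $[-C_1\delta,C_1\delta]$. Its length is at least $|\langle N(z),v\rangle|-C\delta^{1/3}/k$. The probability that all $k$ draws miss the segment is therefore at most
$$\exp\bigl(-ck\log M\,|\langle N(z),v\rangle|+C\delta^{1/3}\log M\bigr).$$
The last term is bounded and $k\log M=1/h$, which proves claim 2. □

### C.7 Proof of Lemma 12 (Strip cover)

Include slope zero. If $\Lambda>JL$, use $J$ horizontal strips. Otherwise put $\beta=\max\{\Lambda/(JL),L^{-2}\}\le1$.

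**Scales and bins.** For $1\le i\le T=\lceil5\log L\rceil$, set
$$B_i=\lfloor M^{1/(100i^2)}\rfloor,\qquad s_0=1/\lceil M^{1/4}\rceil,\qquad s_i=s_{i-1}/B_i^2.$$
For large $M$, we have $1/s_T\le M^{1/3}$, and $B_T$ exceeds any fixed power of $L$. Round $i$ uses the slopes
$$\sigma_a=\frac{aB_i}{Js_{i-1}},\qquad1\le a\le B_i.$$
Their total number and their sizes are as stated.

A *level-$i$ tile* is a rectangle of the $s_i\times J^{-1}$ grid. In round $i$ and direction $a$, assign $(x,y)$ to the *bin* with index
$$b=\Bigl\lfloor\lfloor Jy\rfloor-\frac a{B_i}\lfloor x/s_i\rfloor\Bigr\rfloor.$$
This index depends only on the level-$i$ tile, and
$$|J(y-\sigma_ax)-b|<2.\tag{2}$$
Thus one strip covers each bin. There are at most $2J$ bins per direction. A bin occupies at most a $1/B_i$ fraction of any level-$(i-1)$ tile.

**Exceptional points.** Call a point *crowded* if another point lies in a level-zero tile within horizontal distance $2B_1s_0$ and vertical distance $3B_1^3/J$ of its own tile. The expected number of crowded points is at most
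$$C\Lambda L^4B_1^4s_0\le CJL^5M^{-1/5}=O(J/L).$$
Remove them at the start. Before round $i$, also remove points in level-$(i-1)$ tiles of average intensity below $JL^{-2}$. This removes at most $TJL^{-2}=O(J/L)$ further points in expectation. Give each removed point its own strip.

Fix a round, and write $B=B_i$ and $s=s_{i-1}$. Condition on the level-$(i-1)$ tiles of all points and on all earlier random choices. This determines the *active* points, those neither removed nor assigned to a previously selected bin. Their positions are conditionally independent, each following the normalized intensity in its tile. Each enters a given bin with probability at most $\delta=L^6/B$.

**Independence across directions.** Fix the position $(x_0,y_0)$ of an active point $P$. We claim that each other active point can share a bin with $P$ in at most one direction, even as its position ranges over its tile.

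Suppose that positions $(x,y)$ and $(x',y')$ in one tile did so in directions $a\ne a'$. By (2),
$$|J(y-y_0)-aB(x-x_0)/s|\le4,$$
and likewise with primes. Subtracting, and using $|x-x'|\le s$ and $J|y-y'|\le1$, gives
$$B|x-x_0|/s\le9+B^2\le2B^2.$$
Hence $|x-x_0|\le2Bs$ and $J|y-y_0|\le3B^3$. Then $P$ would be crowded, which proves the claim.

The *load* of a bin is its number of active points. Given the position of $P$, the loads of its $B$ bins depend on disjoint sets of other points. They are therefore independent.

**Large loads.** Put
$$\mu=2^{-i}\beta L,\qquad\ell=\lfloor c_0\beta^{1/4}L/i^3\rfloor.$$
We have $\log(1+2^{i+1}/\beta)\le Ci\beta^{-1/4}$, and $1/\mu$ is at most a fixed power of $L$. For small absolute $c_0$ and large $M$, it follows that
$$(1+2\ell/\mu)^\ell\le B,\qquad\ell\delta\le\mu/2.\tag{3}$$

Call a bin $b$ *rich* if its conditional mean load is at least $\mu$. Let $\pi_b$ be the conditional probability that its load is at least $\ell$. For a rich bin, let $Z$ be its load without $P$. This is a sum of independent Bernoulli variables with parameters $p_q\le\delta$. For $0\le j<\ell$,
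$$(j+1)\Pr(Z=j+1)=\mathbb E\Bigl[\mathbf 1\{Z=j\}\sum_{q\text{ absent}}\frac{p_q}{1-p_q}\Bigr]\ge\bigl(\mu-(j+1)\delta\bigr)\Pr(Z=j).$$
Thus $\Pr(Z=j)\le(2\ell/\mu)\Pr(Z=j+1)$, and so $\Pr(Z\ge j)\le(1+2\ell/\mu)\Pr(Z\ge j+1)$. Together with (3), these inequalities give
$$\frac1B\le\Pr(Z\ge\ell)\le\pi_b\le\Pr(Z\ge\ell)+\delta\Pr(Z=\ell-1)\le2\Pr(Z\ge\ell).\tag{4}$$

**Selection.** Reveal the level-$i$ tiles. Select each rich bin of load at least $\ell+1$ independently with probability $1/(B\pi_b)$. Given the position of $P$, its rich bins are selected independently. By (4), each has selection probability between $1/(2B)$ and $1/B$.

Suppose $X$ points are active. The selected bins have expected total load at most $X$, so their expected number is at most $X/(\ell+1)$.

A point lying in $g\le B$ rich bins is covered with probability at least $1-e^{-g/(2B)}\ge g/(3B)$. In each direction, the bins that are not rich have total mean load at most $2J\mu$. At least $(X-2J\mu)/3$ points are therefore covered in expectation.

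Let $X_i$ count the active points after round $i$. Then $\mathbb EX_0\le\beta JL$ and
$$\mathbb EX_i\le\tfrac23\,\mathbb EX_{i-1}+\tfrac23\,2^{-i}\beta JL.$$
It follows that $\mathbb EX_i\le3(2/3)^i\beta JL$. The expected number of selected bins is at most
$$C\sum_{i\ge1}(2/3)^i\,i^3\beta^{3/4}J=O(\beta^{3/4}J).$$
Finally, $\mathbb EX_T\le3J/L$. Cover these last points individually. □

### C.8 Proof of Proposition 13 (Upper bound)

Take a Poisson number of records with mean $2n$. This number is at least $n$ with probability at least $1/2$, so it suffices to bound the expected floor of this sample. Independently draw the arrangement $\mathcal A$ of Lemma 11. The hypothesis is
$$n^2h^2k^{1-d}\le kL.\tag{5}$$

**Residual pairs.** A *residual pair* consists of records $P\in D$ and $P'\notin D$ in one cell. Almost surely its segment avoids the part of $E$ of dimension at most $d-2$, and so meets a patch. Assign the pair to the first patch it meets, in a fixed ordering. It suffices to treat one patch, written as the graph of $f$ over the first $d-1$ coordinates.

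Parametrize the pairs meeting this patch by
$$z=(u,f(u)),\qquad v=(v',\,\zeta+\langle\nabla f(u),v'\rangle),\qquad P=z-tv,\qquad P'=P+v,$$
with $0\le t\le1$. The absolute Jacobian is $|\zeta|$, which is comparable to $|\langle N(z),v\rangle|$. By the area formula, the intensity of residual pairs given $\mathcal A$ is dominated by the image of
$$Cn^2|\zeta|\,\mathbf 1\{[P,P']\text{ lies in one cell and in }\Omega\}\,du\,dt\,dv'\,d\zeta.\tag{6}$$

Lemma 11 and (5) now give, for $0<\alpha\le1$,
$$\mathbb E\,\#\{\text{residual pairs with }|v_1|\le\alpha/k\}\le C\alpha n^2h^2k^{1-d}\le C\alpha kL.\tag{7}$$
Taking $\alpha=1$ counts all residual pairs. If $d=2$, then $L=1$, and one coordinate cut per pair finishes the proof.

Assume $d\ge3$. The integrand in (6) vanishes unless $|v'|_\infty\le1/k$ and $|\zeta|\le ChL$. For fixed $t,v',\zeta$, the coordinates $(P_1,P_2)$ are a translate of $(u_1,u_2)$. For every $\mathcal A$, their intensity is therefore at most
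$$Cn^2(hL)^2k^{1-d}\le CkL^3.\tag{8}$$

**Individual repairs.** By Lemma 11, the cell of a residual pair has volume $O(hLk^{1-d})$ within $\Omega$. By (5) and (7), the expected number of pairs whose cell holds a third record is at most
$$CkL\cdot nhLk^{1-d}\le Ck^{2-d/2}L^{5/2}=O(k).$$
Give each a coordinate cut. Do the same for pairs with $|v_1|\le1/(kL)$, which also number $O(k)$ in expectation by (7).

**Shared repairs.** Each remaining pair is alone in its cell and belongs to a class
$$2^{-j}/k<|v_1|\le2^{1-j}/k,\qquad1\le j\le\lceil\log_2L\rceil.$$
Fix $j$ and represent each pair by $(x,y)=(P_2,P_1)$.

Given $\mathcal A$, the cells contribute independently, and each contributes at most one point. Its probability $p$ of doing so is at most $1/2$, because it must hold exactly two records. Since $1-e^{-2p}\ge p$, these points can be coupled inside a Poisson process with twice their intensity.

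Apply Lemma 12 with $J=2^{j+3}k$. Its intensity condition follows from (8) for large $M$. By (7), the total mass $\Lambda$, which depends on $\mathcal A$, satisfies $\mathbb E\Lambda/(JL)\le C4^{-j}$. Jensen's inequality bounds the expected number of strips by
$$Ck\,(2^{-j/2}+2^j/L).$$
The sum over $j$ is $O(k)$.

For each strip, add the two hyperplanes $x_1-\sigma x_2=t\pm2/J$. Its slope satisfies $\sigma\le2^{-j-3}$, so a pair of class $j$ has
$$|v_1-\sigma v_2|>2^{-j-1}/k=4/J.$$
Thus $P$ lies between the two hyperplanes of its strip and $P'$ lies outside them. Every residual pair is now separated. The slope sets are deterministic and add $O(M^{1/3}\log L)=O(M)$ directions. □

### C.9 Proof of Theorem 3 (Fixed-vocabulary rates)

*Upper bounds.* Cut at mesh $1/k$ along $d$ independent named directions. The cells have diameter $O(1/k)$ in $\Omega$, so $O(n^2k^{-d})$ pairs share a cell in expectation.

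If $R=\mathbf 1_D(F)$, an oppositely labeled pair in one cell lies within $O(1/k)$ of $E$. That neighborhood has volume $O(1/k)$ by Lemma 7, which improves the count to $O(n^2k^{-d-1})$.

Almost surely, one named cut separates any given pair. Take $k=\lceil n^{2/(d+1)}\rceil$ for part 3 and $k=\lceil n^{2/(d+2)}\rceil$ for part 2.

*Lower bound in part 2.* Some patch point has a normal parallel to no member of $\mathcal W$. Otherwise every patch would lie in a named hyperplane. Finitely many named hyperplanes would then contain $E$, and $K$ would be finite.

Center the boxes of Appendix C.4 at such a point, with $h=1/k$. On a small $U$, each $g_w$ with $w\in\mathcal W$ has a partial derivative bounded away from zero. By Lemma 7, each named cut exposes a fraction $O(1/k)$ of the boxes. Hence $ck$ cuts leave half of them unexposed.

Only thresholds need rounding, so $|\mathcal F|\le2^{Ck}$. Apply Lemma 6 with $Q=k^{d-1}/2$, $p=c_1k^{-d}$ and $k=\lfloor\varepsilon n^{2/(d+2)}\rfloor$, for small $\varepsilon$.

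*Lower bound in part 3.* For some $a>0$, the set where $a\le\Pr(R=1\mid F=x)\le1-a$ has volume at least $2a$. It fills at least an $a$-fraction of at least $ak^d$ cubes of the grid of mesh $1/k$. Use their interiors as boxes, with $p=c_1k^{-d}$.

Each named hyperplane meeting $\Omega$ lies in one of $O(k)$ fixed slabs of width $1/k$. Each slab meets $O(k^{d-1})$ boxes. Hence $ck$ slabs miss at least $ak^d/2$ boxes, and $|\mathcal F|\le2^{Ck}$. Apply Lemma 6 with $k=\lfloor\varepsilon n^{2/(d+1)}\rfloor$, for small $\varepsilon$. □

### C.10 Proofs of Theorem 4 and Corollary 5

Let $\kappa$ be the maximum in Theorem 4, and put $M^*=\min\{M,\kappa_n\}$. Since $V$ is increasing,
$$M^*=\min\{M,\kappa\},\qquad\kappa^{d+2}V(M^*)=n^2.$$
The number $M^*$ exceeds any required constant once $M_0$ and $n$ are large.

For the lower bound, apply Proposition 9 with $k=\lfloor A^{-1/(d+2)}\kappa\rfloor$ and vocabulary size $\min\{M,k\}$. This loses no arrangements, since $ck$ cuts use at most $k$ directions.

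For the upper bound, put $M'=\lfloor M^*/C\rfloor$, with $C\ge1$ from Proposition 13. Then $V(M')\ge cV(M^*)$. That proposition applies to $M'$ and $k=\lceil C'\kappa\rceil$ for a large constant $C'$. It uses at most $M^*$ directions and $O(\kappa)$ cuts in expectation. This proves Theorem 4.

For Corollary 5, consider a floor with $X_n\asymp a_n$ from Theorem 3 or 4. Its lower-tail probabilities are summable, so $X_n\ge ca_n$ eventually, almost surely. Markov's inequality and the Borel–Cantelli lemma give $X_{2^j}\le j^2a_{2^j}$ eventually. Floors increase with $n$, so the exponents converge as stated. If $D$ is flat, finitely many hyperplanes contain $E$, and $m_n^{[\infty]}$ is almost surely bounded. □
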